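\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\large\bf Density Estimation on Arbitrary Domains by Clipped Penalized Likelihood:\\[4pt]
A Degrees-of-Freedom Risk Bound with Universal Constants}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Convergence rates for penalized spline density estimators rest on a regular boundary, a quasi-uniform mesh and a density bounded away from zero and infinity. We show that none of these conditions is needed once log-likelihood ratios are clipped at $\pm2$. For independent, identically distributed data on any domain, with any spline space and quadratic penalty, the squared Hellinger error of the clipped estimator is bounded by a universal constant times the penalized approximation error plus $\df/n$. Here $\df$ is the trace of the least squares smoother matrix at the observed locations. There is no logarithmic factor, and the mesh, degree and penalty can be selected from a countable list at an explicit cost. In particular, every exponential family with $K$ parameters can be estimated with squared Hellinger risk $O(K/n)$, which is optimal in the worst case. The clipped criterion is not convex. For the usual convex estimator with the thin-plate penalty on a planar domain, we prove a bound with a Kullback--Leibler approximation term and logarithmic factors. In a general model, the usual estimator can have risk of constant order with only four parameters. The main tool is a new entropy bound for clipped linear subspaces, derived from the skew Bollob\'as inequality.

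\vspace{9pt}
\noindent{\it Key words and phrases:}
Complex domain; Degrees of freedom; Exponential family; Oracle inequality; Penalized splines.
\end{quotation}

\section{Introduction}\label{SEC:intro}

Spatial events are often recorded on regions cut by rivers, coastlines and holes. A natural way to respect such a region is to model the logarithm of the density by a spline on a triangulation, and to measure its roughness only inside the region. The resulting estimator can be computed on very complicated domains. Its theory is much more restrictive.

Penalized likelihood estimation of a log-density was analyzed by \citet{Silverman}, \citet{Cox} and \citet{GuQiu}. \citet{Ferraccioli} adapted it to complicated planar domains using finite elements. \citet{Das} use bivariate penalized splines over triangulations (BPST) and, following \citet{HuangSu}, state rates of the form
\begin{equation}\label{eq:form}
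\text{approximation error}+\text{penalty}+\frac{\text{effective dimension}}{n}.
\end{equation}
Their argument needs a bounded log-density, a quasi-uniform triangulation and the eigenvalue asymptotics of a regular domain. It also needs the ratio $\sup\|g\|_\infty/\|g\|_2$ over the spline space to grow slowly, so that the likelihood is nearly quadratic. Narrow peninsulas, thin triangles and almost empty districts violate these conditions or inflate the constants, although they are the features that motivate the method. \citet{Das} also leave open how to choose the degree and the number of triangles, and how to treat solids and manifolds.

This paper asks whether \eqref{eq:form} can be achieved with no such conditions. The question is nontrivial even without a penalty, when the model is an exponential family with $K$ parameters. The rate $K/n$ of \citet{Stone} and \citet{BarronSheu} requires sup-norm control. The effective dimension bounds of \citet{Spokoiny} use a local quadratic approximation, and the rates of \citet{Sriperumbudur} for kernel exponential families require conditions on the kernel and the density. To our knowledge, the best published bound valid for all exponential families has order $K\{1+\log_+(n/K)\}/n$. It is attained by $\rho$-estimators and comes from Vapnik--Chervonenkis (VC) theory \citep{BBS,BB}. For irregular domains, \citet{Bertin} give a pointwise minimax theory for local polynomial estimators, which concerns a different loss and a different method.

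We prove that \eqref{eq:form} holds in squared Hellinger distance with a universal constant, provided that the log-likelihood ratio between two candidates is clipped at $\pm2$. The effective dimension is an observable quantity, the degrees of freedom of the corresponding least squares smoother. The result holds on any sample space and covers selection among countably many spline spaces and penalties. As a special case, it removes the logarithm from the bound for general exponential families. We also bound the risk of the unclipped estimator in terms of the height of its spikes at the data points, and show by an example that such a term is unavoidable in general.

Clipping a likelihood ratio goes back to \citet{Huber}, and the way we turn pairwise comparisons into an estimator is that of \citet{BBS} and \citet{BB}. The new ingredient is Theorem \ref{th:entropy}. It says that, near the origin, a clipped $K$-dimensional subspace of $\R^n$ has entropy of order $K$, independently of $n$ and of the position of the subspace.

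Section \ref{SEC:estimation} defines the estimators and Section \ref{SEC:results} states the results. Section \ref{SEC:selection} treats the choice of tuning parameters, and Section \ref{SEC:conclusions} discusses what remains open. Proofs are in the Appendix.

\section{Density Estimation via Clipped Penalized Likelihood}\label{SEC:estimation}

Let $(\Omega,\nu)$ be a $\sigma$-finite measure space, for example a planar region with Lebesgue measure. The observations $X_1,\dots,X_n$ have law $P$ with density $f$ relative to $\nu$. We write $Pu=\int uf\,d\nu$ and $P_nu=n^{-1}\sum_iu(X_i)$.

\subsection{Penalized likelihood density estimator}\label{ssec:pl}

A \emph{model} is a pair $(\cS,J)$ with the following properties. The set $\cS$ is a separable normed space. Each $g\in\cS$ determines, linearly, a real measurable function on $\Omega$, also written $g$, and $g\mapsto g(x)$ is continuous for every $x$. Distinct elements may give the same function. The penalty $J$ is a continuous nonnegative quadratic form on $\cS$, and some element with zero penalty gives the constant function $1$. The norm serves only to make suprema measurable, and it enters no bound.

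The main example is the space $\cS^r_m(\triangle)$ of $C^r$ splines of degree $m$ on a triangulation $\triangle$ \citep{LaiSchumaker}, with the thin-plate penalty
\[
J=\lambda\cE_2,\qquad
\cE_2(g)=\int_\Omega\big\{(D_1^2g)^2+2(D_1D_2g)^2+(D_2^2g)^2\big\}.
\]
On a connected open set $\Omega\subset\R^2$, one may also take the whole space $\mathcal W(\Omega)$ of continuous functions whose weak second derivatives satisfy $\cE_2(g)<\infty$. It contains $\cS_m^r(\triangle)$ when $r\ge1$.

Put $\cG=\{g\in\cS:\int e^g\,d\nu=1\}$. The criterion of \citet{Silverman} and \citet{Das} is $-P_ng+\int e^g\,d\nu+J(g)$. Optimizing over additive constants reduces it to the minimization of
\begin{equation}\label{eq:pl}
-P_ng+J(g),\qquad g\in\cG .
\end{equation}
We write $\tilde g$ for any measurable choice that minimizes \eqref{eq:pl} to within $1/n$, and call $\tilde f=e^{\tilde g}$ the \emph{unclipped estimator}. If the infimum is $-\infty$, then $\tilde f$ is an arbitrary density.

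\subsection{Degrees of freedom}

Define the symmetric $n\times n$ matrix $\mathbf A$ by
\begin{equation}\label{eq:hat}
y^\top(\mathbf I-\mathbf A)y=\inf_{u\in\cS}\Big[\sum_{i=1}^n\{y_i-u(X_i)\}^2+nJ(u)\Big],\qquad y\in\R^n,
\end{equation}
and set $\df=\tr\mathbf A$. Thus $\mathbf A$ is the smoother matrix of penalized least squares at the observed locations.

Equivalently, let $\mathcal V=\{(u(X_i))_{i\le n}:u\in\cS\}$, and for $v\in\mathcal V$ put
\[
Q(v)=n\inf\{J(u):u(X_i)=v_i\text{ for all }i\}.
\]
If $\rho_k$ are the eigenvalues of the quadratic form $Q$ on $\mathcal V$, then
\begin{equation}\label{eq:df}
\df=\sum_k\frac1{1+\rho_k},\qquad 1\le\df\le n\wedge\dim\cS .
\end{equation}

\subsection{The clipped estimator}

Let $(\cS_j,J_j)$ be a countable collection of models, with sets $\cG_j$ and degrees of freedom $\df_j$. Fix weights $\Delta_j\ge0$ with $\sum_je^{-\Delta_j}\le1$. Let $\psi(u)=(-2)\vee(u\wedge2)$. For $g\in\cG_j$ define
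\begin{align}
\pen(j,g)&=J_j(g)+\kappa\,\frac{\df_j+\Delta_j}{n},\notag\\
\Upsilon(j,g)&=\pen(j,g)+\sup_{l,\;g'\in\cG_l}\big\{P_n\psi(g'-g)-\pen(l,g')\big\},\label{eq:crit}
\end{align}
where $\kappa$ is the universal constant of Theorem \ref{th:main}. Let $(\hat\jmath,\hat g)$ minimize $\Upsilon$ to within $1/n$. The \emph{clipped estimator} is $\hat f=e^{\hat g}$. Since $\Upsilon$ is finite, nonnegative and continuous in $g$, a measurable choice always exists.

For a single model we take $\Delta=0$, and the terms containing $\kappa$ cancel. If $\psi$ were then replaced by the identity, \eqref{eq:crit} would equal \eqref{eq:pl} up to an additive constant.

\section{Theoretical Results}\label{SEC:results}

For densities $p$ and $q$, let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2d\nu$ and $\KL(p,q)=\int p\log(p/q)\,d\nu$. The Euclidean norm is $|\cdot|$, and real functions act on vectors coordinatewise. The letters $c$ and $C$ denote positive universal constants that may change from line to line. Any other dependence is shown by a subscript.

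\begin{assump}\label{as1}
The observations are independent and identically distributed with density $f$.
\end{assump}

\begin{assump}\label{as2}
The models and weights do not depend on the data, and each $\cG_j$ is nonempty.
\end{assump}

Both assumptions are in force throughout. The density may vanish, be unbounded, or lie outside every model.

\subsection{Convergence rates of the clipped estimator}

\begin{theorem}\label{th:main}
There are universal constants $\kappa$ and $C$ such that, for all $n\ge1$ and $x>0$, with probability at least $1-e^{-x}$,
\[
H^2(\hat f,f)+J_{\hat\jmath}(\hat g)\le
C\inf_{j,\;g\in\cG_j}\Big\{H^2(e^g,f)+J_j(g)+\frac{\df_j+\Delta_j}{n}\Big\}+\frac{Cx}{n}.
\]
In particular, for a single model,
\begin{equation}\label{eq:single}
\E\{H^2(\hat f,f)+J(\hat g)\}\le C\inf_{g\in\cG}\{H^2(e^g,f)+J(g)\}+C\,\frac{\E\,\df}{n}.
\end{equation}
\end{theorem}

The domain and the mesh affect the stochastic term only through $\df$, which is computed from the data. The number of triangles may exceed $n$. The theorem applies without change to tetrahedral partitions and to manifolds.

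\begin{corollary}\label{cor:exp}
Let $T_1,\dots,T_K$ be real measurable functions, $K\ge1$. Let $\mathcal F$ be the set of densities proportional to $\exp(\sum_k\theta_kT_k)$, assumed nonempty. The clipped estimator for this family, with $J=0$, satisfies
\[
\E H^2(\hat f,f)\le C\Big\{\inf_{p\in\mathcal F}H^2(p,f)+\frac Kn\Big\}
\]
for every density $f$.
\end{corollary}

This follows from \eqref{eq:single} and $\df\le K+1$. Histograms with $K+1$ cells have minimax risk of order $1\wedge(K/n)$, by the classical application of Assouad's lemma. The largest minimax risk among exponential families with $K$ parameters therefore has exactly this order.

One cannot prove Corollary \ref{cor:exp} by covering Hellinger balls. Consider log-densities that are quadratic on each of two cells. A small mass in the second cell can be concentrated near any of its points, so balls of arbitrarily small radius can fail to be totally bounded. We cover clipped log-likelihood ratios instead. Let $\phi(u)=(-1)\vee(u\wedge1)$.

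\begin{theorem}\label{th:entropy}
Let $\mathcal V\subset\R^n$ be a subspace of dimension $K\ge1$, and let $t\ge K$ and $0<\epsilon\le1$. Suppose that $v_1,\dots,v_N\in\mathcal V$ satisfy
\[
|\phi(v_j)|\le\sqrt t,\qquad |\phi(v_j)-\phi(v_l)|\ge\epsilon\sqrt t\quad(j\ne l).
\]
Then $\log N\le CK\log\{2t/(K\epsilon)\}$.
\end{theorem}

VC theory gives this bound with $n$ in place of $t$ inside the logarithm. In the statistical problem, the relevant $t$ is a constant multiple of $K$, and so the logarithmic loss disappears.

\subsection{The unclipped estimator}

For $B\ge2$, let $\mathcal A_B$ be the event that \eqref{eq:pl} is bounded below and $\tilde f(X_i)\le e^Bf(X_i)$ for all $i$.

\begin{theorem}\label{th:unclipped}
{\rm(i)} For every model and every $B\ge2$,
\[
\E H^2(\tilde f,f)\le C\inf_{g\in\cG}\{B\,\KL(f,e^g)+J(g)\}+CB\log B\;\frac{\E\,\df}{n}+2\Pr(\mathcal A_B^c).
\]
{\rm(ii)} Let $\Omega\subset\R^2$ be a connected open set of area one, with Lebesgue measure. Let $\cS\subset\mathcal W(\Omega)$, $J=\lambda\cE_2$ with $\lambda>0$, and $n\ge2$. Choose $\delta>0$ with $\Pr\{\mathrm{dist}(X_1,\partial\Omega)<\delta\}\le n^{-2}$. Then $\Pr(\mathcal A_B^c)\le2/n$ for
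\[
B=C\log(n+\delta^{-1}+\lambda^{-1}).
\]
\end{theorem}

Part (ii) covers the BPST estimator with $r\ge1$ and exact integration, for every triangulation and every density. The next result shows that clipping cannot simply be dropped from Theorem \ref{th:main}.

\begin{theorem}\label{th:fail}
For all $n\ge b\ge25$ there are a finite probability space $(\Omega,\nu)$ and an exponential family on it with four parameters that has the following properties. It contains $f\equiv1$, all its members are bounded by $2ne^b$, and under $f$ every version of the unclipped estimator with $J=0$ satisfies
\[
\Pr\{H^2(\tilde f,f)\ge cb/n\}\ge c .
\]
\end{theorem}

For $b=n$, maximum likelihood has risk of constant order in this family, whereas the clipped estimator has risk $O(1/n)$. For $b\ge\log n$, the event $\mathcal A_{3b}$ is certain. Hence the factor $B\log B$ in Theorem \ref{th:unclipped}(i) cannot be replaced by $o(B)$.

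\subsection{Explicit rates on polygons}

By a polygon we mean a bounded connected open set whose boundary consists of finitely many disjoint simple closed polygonal curves. Holes are allowed, and no condition is placed on angles or widths.

\begin{corollary}\label{cor:polygon}
Let $\Omega$ be a polygon with area one, perimeter $\Lambda$ and $V$ vertices, and let $L>0$.

\medskip\noindent{\bf Case 1: no penalty.}
Let $m\ge1$ and $s=m+1$. There is a triangulation $\triangle$, depending on $\Omega,n,m,L$, for which the clipped estimator on $\cS^0_m(\triangle)$ satisfies
\[
\E H^2(\hat f,f)\le C_m\Big\{L^{\frac2{s+1}}n^{-\frac s{s+1}}+L^{\frac2{2s+1}}\Big(\frac\Lambda n\Big)^{\frac{2s}{2s+1}}+\frac Vn\Big\}
\]
whenever the weak derivatives of $\log f$ of order $s$ are bounded by $L$.

\medskip\noindent{\bf Case 2: thin-plate penalty.}
If $f\le M$, $\cS\subset\mathcal W(\Omega)$ and $J=\lambda\cE_2$ with $\lambda>0$, then
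\begin{equation}\label{eq:weyl}
\E\,\df\le C\{V+\Lambda(M/\lambda)^{1/4}+(M/\lambda)^{1/2}\}.
\end{equation}
If moreover $\cS=\mathcal W(\Omega)$ and $\cE_2(\log f)\le L^2$, then for a suitable $\lambda=\lambda(n,L,M,\Lambda)$,
\[
\E H^2(\hat f,f)\le C\Big\{(ML^2)^{1/3}n^{-2/3}+(ML^2)^{1/5}\Big(\frac\Lambda n\Big)^{4/5}+\frac Vn\Big\}.
\]
\end{corollary}

The first term in Case 1 is the rate $n^{-(m+1)/(m+2)}$ of \citet{Das}. Here it is obtained with no upper or lower bound on $f$ and with a constant that does not depend on the shape of the domain. The other two terms account for the length of the boundary and for its corners.

\section{Penalty, Degree and Triangulation Selection}\label{SEC:selection}

Fix triangulations $\triangle_1,\triangle_2,\dots$ of the domain. Use as models all spaces $\cS_m^r(\triangle_i)$ with $1\le r<m$, each with the penalties $2^k\cE_2$, $k\in\mathbb Z$, and take
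\[
\Delta=2\log\{(i+1)(m+1)(r+2)(|k|+3)\}.
\]
The unpenalized spaces with $0\le r<m$ may be added with the weight for $k=0$, and $\sum e^{-\Delta}\le1$ still holds.

By Theorem \ref{th:main}, a single estimator then attains the best of the bounds over all these meshes, degrees, smoothness orders and penalty parameters, up to the term $\Delta/n$. Suppose that the number of triangles grows geometrically with $i$. For a fixed degree, and for a number of triangles and a penalty parameter that are polynomial in $n$ or $1/n$, the extra term is $O(n^{-1}\log\log n)$. It is negligible at any rate $n^{-a}$ with $a<1$. This gives a theoretical answer to the selection question of \citet{Das}.

\section{Conclusions and Discussions}\label{SEC:conclusions}

Once likelihood ratios are clipped, each degree of freedom of a log-density smoother costs at most $C/n$ in squared Hellinger distance, on every domain and for every density. Regularity of the boundary and of the mesh is needed only for approximation and for predicting $\df$ in advance.

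The results have three limitations. First, \eqref{eq:crit} is not convex. We give no efficient algorithm or numerical study, and the constants are not tuned for practice. Second, the bound is optimal in the worst case over models, and we do not claim that it is minimax on each particular domain. Third, the example in Theorem \ref{th:fail} is not a thin-plate model, so it does not decide whether the logarithmic factors for the unclipped BPST estimator are necessary.

\appendix
\section{Appendix}

\subsection{Technical lemmas}

We use symmetrization, the contraction principle, Dudley's entropy integral and Gaussian concentration in their standard forms \citep{BLM}. The other published tools are collected in the first lemma.

\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[\rm(a)] {\rm(Skew Bollob\'as inequality; \citealp{Frankl}.)} Let $I_1,\dots,I_N$ have $K$ elements each and $O_1,\dots,O_N$ at most $k$ elements each. If $I_j\cap O_j=\emptyset$ for all $j$ and $I_i\cap O_j\ne\emptyset$ for $i<j$, then $N\le\binom{K+k}K$.
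\item[\rm(b)] {\rm\citep{Haussler}.} Let $K\ge1$ and $0<\epsilon\le1$. In $L_2$ of any probability measure, an $\epsilon$-separated subset of a $[-1,1]$-valued class of pseudo-dimension at most $K$ has at most $(C/\epsilon)^{2K}$ elements. This applies to $\{\phi(v)\}$ when $v$ ranges over a linear space of dimension at most $K$.
\item[\rm(c)] {\rm(Talagrand's inequality; \citealp[Chapter 12]{BLM}.)} Let $W=\sup|(P_n-P)u|$ over a countable class with $|u|\le B$ and $Pu^2\le r$. With probability at least $1-e^{-y}$, $W\le2\E W+C\sqrt{ry/n}+CBy/n$.
\item[\rm(d)] {\rm(Self-bounding functions; \citealp[Chapter 6]{BLM}.)} Let $Z\ge0$ be a function of independent variables, and let $Z^{(i)}$ not depend on the $i$th variable. If $0\le Z-Z^{(i)}\le1$ and $\sum_i(Z-Z^{(i)})\le Z$, then $Z\ge\E Z-\sqrt{2y\,\E Z}$ with probability at least $1-e^{-y}$.
\end{enumerate}
\end{lemma}

For $B\ge2$ put $\psi_B(u)=(-2)\vee(u\wedge B)$, so that $\psi=\psi_2$. For all real $u$,
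\begin{equation}\label{eq:elem}
\psi_B(u)\le2(e^{u/2}-1),\qquad |\psi_B(u)|\le4|e^{u/2}-1|.
\end{equation}

\begin{lemma}\label{lem:test}
Let $p,q$ be positive densities and $u=\log(q/p)$. Then
\[
P\psi_B(u)\le(B+33)H^2(f,p)-\tfrac14H^2(f,q),\qquad
P\psi(u)^2\le52\{H^2(f,p)+H^2(f,q)\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:elem}, $\int p\,\psi_B(u)\le-H^2(p,q)$ and $\int p\,\psi_B(u)^2\le16H^2(p,q)$. Write
\[
f=p+2\sqrt p(\sqrt f-\sqrt p)+(\sqrt f-\sqrt p)^2.
\]
The Cauchy--Schwarz inequality gives
\[
P\psi_B(u)\le-H^2(p,q)+8H(f,p)H(p,q)+BH^2(f,p)\le-\tfrac12H^2(p,q)+(B+32)H^2(f,p).
\]
The first claim follows from $H^2(p,q)\ge\frac12H^2(f,q)-H^2(f,p)$. For the second, the triangle inequality in $L_2(\nu)$ gives
\[
\{P\psi(u)^2\}^{1/2}\le4H(p,q)+2H(f,p)\le6H(f,p)+4H(f,q).\qedhere
\]
\end{proof}

The \emph{difference} of two models is the model $\cS_1\times\cS_2$ in which $(g_1,g_2)$ gives the function $g_1-g_2$ and has penalty $J_1(g_1)+J_2(g_2)$.

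\begin{lemma}\label{lem:df}
{\rm(a)} The difference of two models has at most $\df_1+\df_2$ degrees of freedom.

\noindent{\rm(b)} For every model, $\E\,\df\le2\,\df+2y$ with probability at least $1-e^{-y}$.
\end{lemma}

\begin{proof}
(a) Add $\eta|v|^2$ to the form $Q_j$ on $\mathcal V_j$. Let $\mathbf K_j$ be the inverse of the resulting operator on $\mathcal V_j$, extended by zero on $\mathcal V_j^\perp$. The three smoother matrices become $\mathbf K(\mathbf I+\mathbf K)^{-1}$ with $\mathbf K=\mathbf K_1$, $\mathbf K_2$ and $\mathbf K_1+\mathbf K_2$. Sum the inequalities
\[
\tr\mathbf K_j(\mathbf I+\mathbf K_1+\mathbf K_2)^{-1}\le\tr\mathbf K_j(\mathbf I+\mathbf K_j)^{-1},\qquad j=1,2,
\]
and let $\eta\downarrow0$. The smoother matrices converge because the infima in \eqref{eq:hat} do.

(b) Let $\df^{(i)}$ be computed without $X_i$, with the same penalty $nJ$. Deleting $X_i$ amounts to minimizing \eqref{eq:hat} over $y_i$, so it replaces $\mathbf M=\mathbf I-\mathbf A$ by a Schur complement. If $\mathbf M_{ii}>0$, taking traces gives
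\[
\df-\df^{(i)}=1-(\mathbf M^2)_{ii}/\mathbf M_{ii}\in[0,\mathbf A_{ii}],
\]
because $\mathbf M_{ii}^2\le(\mathbf M^2)_{ii}\le\mathbf M_{ii}$. If $\mathbf M_{ii}=0$, the difference is $1=\mathbf A_{ii}$. Thus Lemma \ref{lem:known}(d) applies, and $\sqrt{2y\,\E\,\df}\le\frac12\E\,\df+y$.
\end{proof}

\subsection{Proof of Theorem \ref{th:entropy}}

The next lemma is the central step. Deleting $k$ of $n$ vectors can change their Gram matrix by an arbitrarily large factor, and there are $\binom nk$ ways to do it. Nevertheless, the corresponding Gaussian densities have an envelope whose integral is bounded independently of $n$.

\begin{lemma}\label{lem:key}
Let $a_1,\dots,a_n$ span $\R^K$. Let $\mathcal O$ consist of the sets $O\subset\{1,\dots,n\}$ with at most $k$ elements for which $\mathbf G_O=\sum_{i\notin O}a_ia_i^\top$ is invertible. Let $\gamma_O$ be the density of $N(0,\mathbf G_O^{-1})$. Then
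\[
\int_{\R^K}\max_{O\in\mathcal O}\gamma_O(\theta)\,d\theta\le7^K\binom{K+k}K .
\]
\end{lemma}

The proof borrows two devices from the theory of algorithms. One is the selection of a representative family of heaviest sets \citep[see][]{Fomin}. The other is rescaling by exponential variables, which turns sums into maxima \citep[see][]{Woodruff}.

\begin{proof}
Let $\xi_1,\dots,\xi_n$ be independent standard exponential variables. For a set $I$ of $K$ indices, let $a_I$ be the matrix with columns $a_i$, $i\in I$, and put
\[
w(I)=\frac{|\det a_I|}{\prod_{i\in I}\sqrt{\xi_i}},\qquad
\Pi_I=\{\theta:(a_i^\top\theta)^2\le\xi_i\text{ for all }i\in I\}.
\]
If $w(I)>0$, the parallelepiped $\Pi_I$ has volume $2^K/w(I)$.

Order the $K$-sets by decreasing $w$, breaking ties by a fixed rule. For $O\in\mathcal O$, let $I(O)$ be the first $K$-set disjoint from $O$. It has positive weight, since $\mathbf G_O$ is invertible. List the distinct sets so obtained, in this order, as $I_1,\dots,I_N$, and choose $O_j$ with $I_j=I(O_j)$. Then $I_j\cap O_j=\emptyset$. For $i<j$ we have $I_i\cap O_j\ne\emptyset$, because $I_i$ precedes $I(O_j)$. Lemma \ref{lem:known}(a) gives $N\le\binom{K+k}K$. Hence the random function $F=\sum_jw(I_j)1_{\Pi_{I_j}}$ satisfies
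\begin{equation}\label{eq:Fup}
\int F\,d\theta\le2^K\binom{K+k}K .
\end{equation}

Now fix $\theta$ and $O\in\mathcal O$. For $i\notin O$ put
\[
u_i=a_i^\top\theta,\qquad p_i=a_i^\top\mathbf G_O^{-1}a_i,\qquad q_i=p_i+u_i^2.
\]
Then $\sum_{i\notin O}p_i=K$ and $\sum_{i\notin O}u_i^2=\theta^\top\mathbf G_O\theta$. For each $K$-set $I$ disjoint from $O$ with $\det a_I\neq0$, consider the event
\[
u_i^2\le\xi_i<u_i^2+q_i\quad(i\in I),\qquad \xi_i\ge u_i^2+q_i\quad(i\notin O\cup I).
\]
These events are disjoint, and the one indexed by $I$ has probability
\[
\exp\Big\{-\sum_{i\notin O}(u_i^2+q_i)\Big\}\prod_{i\in I}(e^{q_i}-1)\ge e^{-K-2\theta^\top\mathbf G_O\theta}\prod_{i\in I}q_i .
\]
On this event $\xi_i\ge u_i^2$ for all $i\notin O$, so $\theta\in\Pi_{I(O)}$. Therefore
\[
F(\theta)\ge w(I(O))\ge w(I)\ge|\det a_I|\prod_{i\in I}(2q_i)^{-1/2}.
\]
Summing over $I$ and using $q_i\ge p_i$ gives
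\[
\E F(\theta)\ge(e\sqrt2)^{-K}e^{-2\theta^\top\mathbf G_O\theta}\sum_{I\cap O=\emptyset}|\det a_I|\prod_{i\in I}\sqrt{p_i}.
\]
Hadamard's inequality for the vectors $\mathbf G_O^{-1/2}a_i$ shows that $\prod_{i\in I}\sqrt{p_i}\ge|\det a_I|/\sqrt{\det\mathbf G_O}$. By the Cauchy--Binet formula, the last sum is thus at least $\sqrt{\det\mathbf G_O}$. In other words,
\[
2^K\gamma_O(2\theta)\le(2e/\sqrt\pi)^K\,\E F(\theta).
\]
The right side does not depend on $O$. Maximize over $O$, integrate over $\theta$, and use \eqref{eq:Fup} and $4e/\sqrt\pi<7$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:entropy}]
Choose $a_1,\dots,a_n\in\R^K$ with $\mathcal V=\{(a_i^\top\theta)_{i\le n}:\theta\in\R^K\}$, and let $\theta_j$ represent $v_j$. The set $O_j=\{i:|a_i^\top\theta_j|>1\}$ has at most $t$ elements. Choose $\eta>0$ with $\eta|\theta_j|^2\le t$ for all $j$, and put
\[
\mathbf G_j=\eta\mathbf I+\sum_{i\notin O_j}a_ia_i^\top,\qquad\|\theta\|_j^2=\theta^\top\mathbf G_j\theta .
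\]
Then $\|\theta_j\|_j^2\le2t$. Let $\gamma_j$ be the density of $N(0,\mathbf G_j^{-1})$ and $\gamma^*=\max_j\gamma_j$. Append $\sqrt\eta$ times the coordinate vectors to the list of the $a_i$. Lemma \ref{lem:key} gives
\begin{equation}\label{eq:env}
\int\gamma^*\le7^K\binom{K+\lfloor t\rfloor}K\le(14et/K)^K .
\end{equation}

Set $\delta=\epsilon^2/100$ and $W(\theta')=\{i\le n:|a_i^\top\theta'|>1\}$. Let $\mathcal D_j$ be the set of pairs $(\theta,\theta')$ such that
\[
\#W(\theta')\le8t,\qquad\sum_{i\le n,\;i\notin W(\theta')}\{\phi(a_i^\top\theta)-\phi(a_i^\top\theta_j)\}^2\le12\delta t .
\]

\emph{Step 1: the sets $\mathcal D_j$ have small overlap.}
Suppose that $(\theta,\theta')\in\mathcal D_j\cap\mathcal D_l$ with $j\neq l$. Outside $W(\theta')$, the squared distance between $\phi(v_j)$ and $\phi(v_l)$ is at most $48\delta t<\epsilon^2t/2$. On $W(\theta')$ it is therefore at least $\epsilon^2t/2$. The two vectors are thus $\epsilon/4$-separated in $L_2$ of the uniform distribution on $W(\theta')$. By Lemma \ref{lem:known}(b), each pair belongs to at most $(C/\epsilon)^{2K}$ of the sets $\mathcal D_j$.

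\emph{Step 2: each $\mathcal D_j$ has large Gaussian measure.}
Let $Z,Z'$ be independent with density $\gamma_j$, and put $\sigma_i^2=a_i^\top\mathbf G_j^{-1}a_i$. Since $\sum_{i\notin O_j}\sigma_i^2\le K\le t$, we have $\E\,\#W(Z')\le2t$. Consider
\[
\E\big[\{\phi(a_i^\top(\theta_j+\delta Z))-\phi(a_i^\top\theta_j)\}^2\big]\;\Pr(|a_i^\top Z'|\le1).
\]
For $i\notin O_j$ this is at most $\delta^2\sigma_i^2$. For $i\in O_j$, the first factor is at most $2\delta\sigma_i$, because $\phi$ is $1$-Lipschitz and has oscillation $2$. The second factor is at most $1/\sigma_i$. The sum over $i$ is therefore at most $\delta^2t+2\delta t\le3\delta t$. Two applications of Markov's inequality give
\[
\Pr\{(\theta_j+\delta Z,Z')\in\mathcal D_j\}\ge1/2 .
\]

\emph{Step 3: comparison with the envelope.}
Put $s^2=2t/K\ge2$. For every $\theta$,
\[
\frac{\|\theta\|_j^2}{2s^2}\le\frac{\|\theta-\theta_j\|_j^2+2t}{s^2}\le\frac{\|\theta-\theta_j\|_j^2}{2\delta^2}+K .
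\]
Hence the density of $\theta_j+\delta Z$ is at most $(es/\delta)^K\,s^{-K}\gamma^*(\theta/s)$. The density of $Z'$ is at most $\gamma^*$. Summing Step 2 over $j$ and using Step 1 gives
\[
\frac N2\le\Big(\frac C\epsilon\Big)^{2K}\Big(\frac{es}\delta\Big)^K\Big(\int\gamma^*\Big)^2 .
\]
Together with \eqref{eq:env}, this proves the theorem.
\end{proof}

\subsection{A uniform deviation inequality}

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent random signs, independent of the data.

\begin{lemma}\label{lem:rad}
Fix a model and the observations, and write $d=\df$. For $B\ge2$ and $t\ge d$, let $\mathcal T=\{v\in\mathcal V:|\psi_B(v)|^2\le t,\ Q(v)\le t\}$. Then
\[
\E_\varepsilon\sup_{v\in\mathcal T}|\langle\varepsilon,\psi_B(v)\rangle|\le C\sqrt{td\log(Bt/d)} .
\]
\end{lemma}

\begin{proof}
Write $v=v'+v''$, where $v'$ lies in the span of the eigenvectors of $Q$ with $\rho_k\le1$ and $v''$ in the span of the others. By \eqref{eq:df}, the first span has dimension $K\le2d$, and $\sum_{\rho_k>1}\rho_k^{-1}\le2d$. Also $K\ge1$, since constants are not penalized. For $v\in\mathcal T$ we have $|v''|^2\le Q(v'')\le t$. If $\zeta$ is a standard Gaussian vector, then
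\begin{equation}\label{eq:width}
\E\sup_{v\in\mathcal T}|\langle\zeta,v''\rangle|\le\sqrt{2td}.
\end{equation}

Put $R=2Bt/d\ge B+t/d$ and $w=R\,\phi(v'/R)$. We claim that
\begin{equation}\label{eq:replace}
|\psi_B(v_i)-\psi_B(w_i+v''_i)|\le(|v_i''|-t/d)_+\le(v_i'')^2d/t .
\end{equation}
If $|v_i'|\le R$, the left side is zero. If $v_i'>R$, both arguments are at least $B+t/d-|v_i''|$, so both values lie within $(|v_i''|-t/d)_+$ below $B$. The case $v_i'<-R$ is analogous. The errors in \eqref{eq:replace} sum to at most $d\le\sqrt{td}$. It thus suffices to treat $\psi_B(w+v'')$, and we may replace $\varepsilon$ by $\zeta$ at the cost of a constant factor.

Let $\mathcal T'$ be the set of vectors $w$ arising from $v\in\mathcal T$. We have
\[
|\phi(v'/R)|\le|\phi(v')|\le|\psi_B(v)|+|v''|\le2\sqrt t .
\]
Apply Theorem \ref{th:entropy} with $4t$ and $\epsilon/(2R)$ in place of $t$ and $\epsilon$. Since $K\le2d$, for each $0<\epsilon\le1$ the set $\mathcal T'$ contains an $\epsilon\sqrt t$-net whose cardinality has logarithm at most
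\begin{equation}\label{eq:net}
Cd\log\{Bt/(d\epsilon)\}.
\end{equation}

Take such a net with $\epsilon=1$. For each of its points $w^0$ define
\[
Y(w^0)=\sup\{|\langle\zeta,\psi_B(w+v'')\rangle|:v\in\mathcal T,\ |w-w^0|\le\sqrt t\}.
\]
For every $v\in\mathcal T$, $|\psi_B(w)|=|\psi_B(v')|\le2\sqrt t$ and hence $|\psi_B(w+v'')|\le3\sqrt t$. Apply the contraction principle to the maps $z\mapsto\psi_B(w^0_i+z)-\psi_B(w_i^0)$. Then bound the increments $w-w^0$ by Dudley's integral and \eqref{eq:net}, and the vectors $v''$ by \eqref{eq:width}. This gives
\[
\E Y(w^0)\le2\sqrt t+C\sqrt{td}\int_0^1\sqrt{\log\{Bt/(d\epsilon)\}}\,d\epsilon+C\sqrt{td}
\le C\sqrt{td\log(Bt/d)} .
\]
Each $Y(w^0)$ is a $3\sqrt t$-Lipschitz function of $\zeta$. By Gaussian concentration and \eqref{eq:net}, taking the maximum over the net adds at most $C\sqrt{td\log(Bt/d)}$ to the expectation.
\end{proof}

\begin{lemma}\label{lem:dev}
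For every model and all $B\ge2$, $0<\epsilon<1$ and $x>0$, with probability at least $1-e^{-x}$, every $u\in\cS$ satisfies
\[
|(P_n-P)\psi_B(u)|\le\epsilon\{P\psi_B(u)^2+J(u)\}+C_\epsilon B\log B\;\frac{\df+x}n .
\]
\end{lemma}

\begin{proof}
Write $b=B\log B$, $\bar d=\E\,\df$ and $\sigma(u)=P\psi_B(u)^2+J(u)$. For $r>0$, with suprema over $\{u:\sigma(u)\le r\}$, define
\[
W(r)=\sup|(P_n-P)\psi_B(u)|,\qquad \tau=\sup\sum_i\psi_B(u(X_i))^2,
\]
\[
\mathcal R=\E\sup\Big|\sum_i\varepsilon_i\psi_B(u(X_i))\Big|.
\]
By separability, these suprema can be taken over a countable set. Symmetrization and contraction give $\E W(r)\le2\mathcal R/n$ and $\E\tau\le nr+8B\mathcal R$.

Let $0<a\le1$ and $t\ge d$. Since $\log(Bt/d)\le2\log(B/a)+a^2t/d$,
\[
\sqrt{td\log(Bt/d)}\le\frac{at}2+\frac d{2a}\log\frac{Bt}d\le at+\frac da\log\frac Ba .
\]
Apply Lemma \ref{lem:rad} conditionally on the data with $t=\tau+nr+\df$, and take expectations. We obtain
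\[
\mathcal R\le Ca(2nr+8B\mathcal R+\bar d)+Ca^{-1}\bar d\log(B/a).
\]
Put $\eta=\epsilon/8$ and $a=c\eta/B$, with $c$ small. As $\mathcal R$ is finite, rearranging yields $\E W(r)\le\eta r+C_\epsilon b\bar d/n$. By Lemma \ref{lem:known}(c), with probability at least $1-e^{-y}$,
\[
W(r)\le3\eta r+C'_\epsilon b(\bar d+y)/n .
\]

Let $r_0=\eta^{-1}C'_\epsilon b(\bar d+x+2)/n$. For each integer $k\ge0$, use the last bound with $r=2^kr_0$ and $y=2^k(x+2)$. Outside an event of probability at most $e^{-x}/2$, we have $W(2^kr_0)\le4\eta2^kr_0$ for all $k$. Given $u$, the least $k$ with $\sigma(u)\le2^kr_0$ satisfies $2^kr_0\le2\sigma(u)+r_0$. Hence
\[
|(P_n-P)\psi_B(u)|\le\epsilon\,\sigma(u)+4\eta r_0.
\]
Finally, replace $\bar d$ by $\df$ using Lemma \ref{lem:df}(b) with $y=x+1$, and recall that $\df\ge1$.
\end{proof}

\subsection{Proofs of Theorems \ref{th:main}, \ref{th:unclipped} and \ref{th:fail}}

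\begin{proof}[Proof of Theorem \ref{th:main}]
For each ordered pair $(j,l)$, apply Lemma \ref{lem:dev} to the difference of models $j$ and $l$. Take $B=2$ and $\epsilon=1/416$, and replace $x$ by $x+\Delta_j+\Delta_l$. All these conclusions hold together with probability at least $1-e^{-x}$. On this event, Lemmas \ref{lem:test} and \ref{lem:df}(a) show that, for all $g\in\cG_j$ and $g^*\in\cG_l$,
\begin{align*}
P_n\psi(g-g^*)\le{}&36H^2(f,e^{g^*})-\tfrac18H^2(f,e^g)+\epsilon\{J_j(g)+J_l(g^*)\}\\
&+C_0(\df_j+\df_l+\Delta_j+\Delta_l+x)/n,
\end{align*}
where $C_0$ is universal. Set $\kappa=2C_0$. Fix $(l,g^*)$ and put
\[
U=36H^2(f,e^{g^*})+\tfrac12\pen(l,g^*)+C_0x/n.
\]
Then, for all $(j,g)$,
\begin{equation}\label{eq:T}
P_n\psi(g-g^*)\le U-\tfrac18H^2(f,e^g)+\tfrac12\pen(j,g).
\end{equation}
It follows that $\Upsilon(l,g^*)\le\pen(l,g^*)+U$. Since $\psi$ is odd, \eqref{eq:T} also gives
\begin{align*}
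\Upsilon(\hat\jmath,\hat g)&\ge\pen(\hat\jmath,\hat g)-P_n\psi(\hat g-g^*)-\pen(l,g^*)\\
&\ge\tfrac18H^2(f,\hat f)+\tfrac12\pen(\hat\jmath,\hat g)-U-\pen(l,g^*).
\end{align*}
Because $\Upsilon(\hat\jmath,\hat g)\le\Upsilon(l,g^*)+1/n$, we conclude that
\[
\tfrac18H^2(f,\hat f)+\tfrac12\pen(\hat\jmath,\hat g)\le72H^2(f,e^{g^*})+3\,\pen(l,g^*)+(2C_0x+1)/n .
\]
The event does not depend on $(l,g^*)$, and $\df_l\ge1$, so the first claim follows. Integrating the tail bound gives \eqref{eq:single}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unclipped}]
(i) Fix $g\in\cG$ with $D=\KL(f,e^g)<\infty$. Put $u=\tilde g-g$, $y=\log f-g$ and $\bar\psi=\psi_{B+1}$. We have $H^2(f,e^g)\le D$ and $P(y-1+e^{-y})\le D$. The function $y-1+e^{-y}$ dominates both $(y-1)_+$ and $c(y^2\wedge|y|)$. Hence
\[
P(y-1)_+\le D,\qquad P\{y^2\wedge(B+3)^2\}\le CBD .
\]
Since $u=\log(\tilde f/f)+y$ on $\{f>0\}$, we have $|\bar\psi(u)|\le|\bar\psi(\log(\tilde f/f))|+\{|y|\wedge(B+3)\}$ there. By \eqref{eq:elem},
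\begin{equation}\label{eq:var}
P\bar\psi(u)^2\le32H^2(\tilde f,f)+CBD .
\end{equation}
Define
\[
Z=\sup_{v\in\cS}\Big[(P_n-P)\bar\psi(v)-\tfrac1{256}\{P\bar\psi(v)^2+J(v)\}\Big]\ge0.
\]
Lemma \ref{lem:dev} gives $\E Z\le CB\log B\;\E\,\df/n$.

On $\mathcal A_B$ we have $u\le B+y$ at each data point, and hence $u\le\bar\psi(u)+(y-1)_+$ there. By the definition of $\tilde g$,
\[
J(\tilde g)-J(g)-1/n\le P_nu\le P_n\bar\psi(u)+P_n(y-1)_+ .
\]
Bound $P_n\bar\psi(u)$ using $Z$, Lemma \ref{lem:test}, \eqref{eq:var} and $J(u)\le2J(\tilde g)+2J(g)$. On $\mathcal A_B$ this yields
\[
\tfrac18H^2(\tilde f,f)+\tfrac12J(\tilde g)\le CBD+\tfrac32J(g)+Z+P_n(y-1)_++1/n .
\]
Take expectations, using $H^2\le2$ on $\mathcal A_B^c$.

(ii) Let $g\in\cG$ and let the disc of radius $r$ about $z$ lie in $\Omega$. The mean of an affine function over this disc equals its value at $z$. By the Sobolev and Poincar\'e inequalities and scaling, $g(z)$ therefore differs from the mean of $g$ over the disc by at most $Cr\,\cE_2(g)^{1/2}$. By Jensen's inequality, that mean is at most $-\log(\pi r^2)$. Taking $r=\delta\wedge\cE_2(g)^{-1/2}$ gives
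\begin{equation}\label{eq:spike}
e^{g(z)}\le C\{\delta^{-2}+\cE_2(g)\}\qquad\text{whenever }\mathrm{dist}(z,\partial\Omega)\ge\delta .
\end{equation}

Since $\Omega$ has area one, $\Pr\{f(X_1)<n^{-2}\}\le n^{-2}$. With probability at least $1-2/n$, all observations therefore satisfy $\mathrm{dist}(X_i,\partial\Omega)\ge\delta$ and $f(X_i)\ge n^{-2}$. On this event, \eqref{eq:spike} shows that \eqref{eq:pl} is bounded below. Comparing $\tilde g$ with $0\in\cG$ gives
\[
\lambda\cE_2(\tilde g)\le1+P_n\tilde g\le C\{\delta^{-1}+\cE_2(\tilde g)^{1/2}\},
\]
so $\cE_2(\tilde g)\le C(\delta^{-2}+\lambda^{-2})$. Using \eqref{eq:spike} again, $\tilde f(X_i)/f(X_i)\le Cn^2(\delta^{-2}+\lambda^{-2})$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fail}]
Put $m=\lceil e^b\rceil$, $R=\sqrt{bn}$ and $R'=1+\log(nm)$. The space consists of two points $z_+,z_-$, each of mass $1/2-1/n$, and the points $(1,j)$ and $(2,j)$, $1\le j\le m$, each of mass $1/(nm)$. Let $\cS$ consist of the functions
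\[
g(z_\pm)=\alpha\pm\beta/R,\qquad g(1,j)=\alpha+\beta+q(j),\qquad g(2,j)=\alpha+R'q(j),
\]
where $\alpha,\beta\in\R$ and $q$ is a polynomial of degree at most two. Normalization determines $\alpha$, which leaves four parameters. Every density on this space is at most $nm\le2ne^b$.

Let $n_\pm$ be the number of observations at $z_\pm$. Consider the event that exactly one observation falls outside $\{z_+,z_-\}$, that it has the form $(1,j_0)$, and that $0\le n_+-n_-\le2\sqrt n$. By symmetry and Chebyshev's inequality, its probability is at least $\frac38(1-2/n)^{n-1}\ge c$. On this event the log-likelihood is
\[
\ell(g)=n\alpha+\beta+q(j_0)+\beta(n_+-n_-)/R .
\]

Take $\beta=b$ and $q(j)=-\theta(j-j_0)^2$, and let $\theta\to\infty$. Then
\[
e^{-\alpha}\to\Big(1-\frac2n\Big)\cosh\frac bR+\frac{e^b+1}{nm}\le\cosh\frac bR\le e^{b/(2n)} .
\]
Thus $\sup_\cG\ell\ge b/2$, and $\ell(\tilde g)\ge b/2-1$.

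Now let $g\in\cG$ satisfy $H^2(e^g,1)\le\epsilon^2b/n$, where $\epsilon=1/96$. The points $z_\pm$ have mass at least $1/4$, so $|g(z_\pm)|\le8\epsilon\sqrt{b/n}$. Hence $|\alpha|\le1$ and $|\beta|\le8\epsilon b$. From $g(2,j_0)\le\log(nm)$ we get $q(j_0)\le1$. From $e^\alpha(1-2/n)\le1$ we get $n\alpha\le4$. Therefore
\[
\ell(g)\le5+8\epsilon b+16\epsilon\sqrt b\le5+b/4<b/2-1 .
\]
No such $g$ can equal $\tilde g$, which proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{cor:polygon}}

For $h>0$, overlay $\Omega$ with a square grid of mesh $h/2$ in general position. An edge of length $\ell$ crosses at most $C(1+\ell/h)$ grid lines, and at most $4h^{-2}$ squares lie inside $\Omega$. The resulting subdivision of $\Omega$ thus has at most $CN(h)$ vertices, where
\[
N(h)=V+\Lambda/h+h^{-2}.
\]
Triangulating its faces without new vertices gives a triangulation $\triangle_h$ with at most $CN(h)$ triangles, each of diameter at most $h$.

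\medskip\noindent\emph{Case 1.}
The sup-norm Lebesgue constant of Lagrange interpolation of degree $m$ on a triangle is affine invariant. By Taylor's formula, the interpolant of $\log f$ in $\cS_m^0(\triangle_h)$ therefore has uniform error at most $C_mLh^s$, whatever the angles. Normalizing it at most doubles this error, and gives $g\in\cG$ with $H^2(e^g,f)\le C_mL^2h^{2s}$. Also $\df\le\dim\cS_m^0(\triangle_h)\le C_mN(h)$. Apply \eqref{eq:single} with
\[
h=(nL^2)^{-1/(2s+2)}\vee\{\Lambda/(nL^2)\}^{1/(2s+1)}.
\]

\noindent\emph{Case 2.}
By \eqref{eq:hat} and monotone convergence, it suffices to prove \eqref{eq:weyl} when $\cS$ has finite dimension. In a basis of $\cS$, let $\mathbf J$, $\mathbf G_n$ and $\mathbf G$ be the matrices of the forms $J(u)$, $P_nu^2$ and $Pu^2$. Replace $\mathbf J$ by $\mathbf J+\eta\mathbf I$; we let $\eta\downarrow0$ at the end. The map $\mathbf G\mapsto\tr\mathbf G(\mathbf G+\mathbf J)^{-1}$ is concave, so
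\[
\E\tr\mathbf G_n(\mathbf G_n+\mathbf J)^{-1}\le\sum_k(1+\mu_k)^{-1},
\]
where $\mu_k\in(0,\infty]$ are the eigenvalues of $\mathbf J$ relative to $\mathbf G$.

On a convex planar set of diameter at most $h$, a function $u$ with mean zero satisfies $\|u\|_2\le(h/\pi)\|\nabla u\|_2$ \citep{Payne}. If $u$ and $\nabla u$ have mean zero on every triangle of $\triangle_h$, it follows that $Pu^2\le Mh^4\cE_2(u)$. These are at most $CN(h)$ linear conditions. Hence at most $CN(h)$ of the $\mu_k$ are smaller than $\lambda/(Mh^4)$. Taking $h=2^{-j}h_0$ with $h_0=(\lambda/M)^{1/4}$, we find
\[
\sum_k(1+\mu_k)^{-1}\le C\sum_{j\ge0}16^{-j}N(2^{-j}h_0)\le CN(h_0),
\]
which proves \eqref{eq:weyl}. The risk bound follows from \eqref{eq:single} with $g=\log f$ and
\[
\lambda=\Big(\frac{M^{1/2}}{nL^2}\Big)^{2/3}\vee\Big(\frac{\Lambda M^{1/4}}{nL^2}\Big)^{4/5}.
\]
\hfill$\square$

\end{document}
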